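\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{counter}{Counterexample}
\newtheorem*{claim}{Original statement}

\newcommand{\Collect}{\textsc{Collect}}
\newcommand{\Extend}{\textsc{Extend}}
\newcommand{\CE}{\textsc{Collect+Extend}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Generic solution construction on hypertrees,\\ one leaf at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valuation algebras give a common description of many dynamic programming
algorithms. Roca-Lacostena and Cerquides stated that the \CE{} algorithm
builds a solution of a factorized valuation whenever the configuration system
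is merge-friendly and the extension sets are piecewise extensible.

We give a proof by a single induction, which removes one leaf of the tree. It
uses no auxiliary lemma and does not presuppose the correctness of \Collect.
It covers every covering join tree over a distributive lattice of domains and,
over an arbitrary lattice, every covering tree with the hypertree form of the
running intersection property. Some restriction is unavoidable: we show that
the original statement, which allows any join tree over any lattice, is false.
Throughout, we make explicit two tacit conventions of the original:
restrictions of configurations compose, and an extension restricts to the
configuration it extends.
\end{abstract}

\section{Introduction}

Non-serial dynamic programming \cite{BB} optimizes a sum of local functions in
two passes. The first eliminates variables, and the second assigns them values
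in the opposite order. Shenoy \cite{Sh90,Sh96} derived this method from axioms
on combination and marginalization, and Pouly and Kohlas \cite{PK} carried it
over to valuations that need not be functions.

In 2014, Roca-Lacostena and Cerquides \cite{RC} found an error in the latter
theory and proposed a repair, formulated for lattices of domains and abstract
configurations. Their main theorem says that two conditions,
merge-friendliness and piecewise extensibility, make \CE{} correct. The proof
splits the tree at its root. It goes through three lemmas and three
inductions, and it relies on the correctness theorem for \Collect, taken from
\cite{PK}. A sequel with Pouly \cite{RCP} gives related conditions that are
necessary as well as sufficient. That development is confined to finite sets
of variables and minimally labeled trees, quotes the \Collect{} theorem again,
and rests on a separate decomposition lemma.

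This note contributes the following.
\begin{enumerate}
\item A direct proof of the main theorem of \cite{RC}, including the existence
of the merged configuration (Theorem~\ref{thm:main}). It applies to all
covering join trees when the lattice is distributive, and to trees satisfying
the hypertree condition \eqref{eq:H} when the lattice is arbitrary.
\item A counterexample showing that, for arbitrary join trees over arbitrary
lattices, the statement printed in \cite{RC} is false. This is why our
statement differs from it.
\item A proof that the restriction costs nothing if extension sets are nonempty
and strictly larger domains have strictly finer configurations. In that case
the hypotheses of \cite{RC} already force the distributivity we need
(Proposition~\ref{prop:dist}).
\end{enumerate}
The first item is independent of the other two. All three use the conventions
(C) and (E0) of Section~\ref{sec:solutions}, which are tacit in \cite{RC}.

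Absorbing a leaf into its neighbor is the classical way to justify the local
computation of marginals. We take it, together with hypertrees, from Shenoy
and Shafer \cite{SS}. Recovering a solution by retracing the eliminations is
the idea of \cite{BB,Sh90}. Kohlas \cite{Ko} has pointed out that join trees
and hypertrees cease to be equivalent once domains are more general than sets
of variables. Our observation is that, in the setting of \cite{RC}, one leaf
removal handles both phases of the algorithm at once and leaves nothing else
to prove.

\section{Background}

We first recall valuation algebras, and then the trees on which \Collect{}
runs.

Let $D$ be a lattice with least element $\bot$. A \emph{valuation algebra}
$\langle\Phi,D\rangle$ gives each $\phi\in\Phi$ a domain $d(\phi)\in D$ and
projections $\phi^{\downarrow t}\in\Phi$ for $t\le d(\phi)$, and has a
combination $\times$ on $\Phi$, subject to these axioms.
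\begin{description}
\item[A1] Combination is associative and commutative.
\item[A2] $d(\phi\times\psi)=d(\phi)\vee d(\psi)$.
\item[A3] $d(\phi^{\downarrow t})=t$.
\item[A4] $(\phi^{\downarrow t})^{\downarrow s}=\phi^{\downarrow s}$ for
$s\le t\le d(\phi)$.
\item[A5] $(\phi\times\psi)^{\downarrow t}
=\phi\times\psi^{\downarrow t\wedge d(\psi)}$ for
$d(\phi)\le t\le d(\phi)\vee d(\psi)$.
\item[A6] $\phi^{\downarrow d(\phi)}=\phi$.
\end{description}
As in \cite{RC}, there is an identity $e$ with $d(e)=\bot$, which serves as the
empty product.

\subsection{Covering trees and the \Collect{} algorithm}

\begin{defn}
A \emph{covering tree} for $\phi$ is a rooted tree whose nodes $i=1,\dots,m$
carry labels $\lambda(i)\in D$ and valuations $\psi_i$, with
$d(\psi_i)\le\lambda(i)$ and $\phi=\psi_1\times\dots\times\psi_m$. The nodes
are numbered so that $1$ is the root and each $i>1$ has a parent $p(i)<i$. It
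is a \emph{covering join tree} if $\lambda(i)\wedge\lambda(j)\le\lambda(k)$
whenever $k$ lies on the path from $i$ to $j$.
\end{defn}

Given a factorization $\phi=\phi_1\times\dots\times\phi_n$, one assigns each
factor to a node whose label covers its domain, and $\psi_i$ is the product of
the factors assigned to $i$.

For $i=m,\dots,1$, the \Collect{} algorithm computes
\[
\psi'_i=\psi_i\times\prod_{j:\,p(j)=i}\mu_j
\qquad\text{and, if $i>1$, the message}\qquad
\mu_i=(\psi'_i)^{\downarrow s_i},
\]
where $d_i=d(\psi'_i)$ and $s_i=d_i\wedge\lambda(p(i))$.\footnote{In
\cite{RC} the message is projected to $\lambda(i)\wedge\lambda(p(i))$. That
projection is defined only if this domain is at most $d_i$, and then the domain
equals our $s_i$. The pseudocode there also omits the prime in the message;
compare Algorithm~1 of \cite{RCP}.} By A2 and A3,
$d_i=d(\psi_i)\vee\bigvee_{p(j)=i}s_j$. Hence
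\begin{equation}\label{eq:dom}
d_i\le\lambda(i),\qquad s_i\le d_{p(i)},\qquad d_1\vee\dots\vee d_m=d(\phi).
\end{equation}

\section{Generic solutions in valuation algebras with configuration systems}
\label{sec:solutions}

This section recalls the definitions of \cite{RC} and the statement made
there. It ends with a counterexample to that statement.

\subsection{Configurations and their extensions}

\begin{defn}[Configuration system]
A \emph{configuration system} consists of disjoint sets $\Gamma_s$ for
$s\in D$, with $\Gamma_\bot=\{\diamond\}$, and surjective restriction maps
$\Gamma_t\to\Gamma_s$, $\bx\mapsto\bx_s$, for $s\le t$, such that
\begin{description}
\item[(C)] $\bx_u=\bx$ and $(\bx_t)_s=\bx_s$ for $\bx\in\Gamma_u$ and
$s\le t\le u$.
\end{description}
A \emph{merger} of configurations in $\Gamma_{t_1},\dots,\Gamma_{t_k}$ is an
element of $\Gamma_{t_1\vee\dots\vee t_k}$ that restricts to each of them. The
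system is \emph{merge-friendly} if any $\bx\in\Gamma_s$ and $\by\in\Gamma_t$
with $\bx_{s\wedge t}=\by_{s\wedge t}$ have a merger.
\end{defn}

\begin{defn}[Extension sets]
A \emph{family of configuration extension sets} gives a set
$E_\phi(\bx)\subseteq\Gamma_{d(\phi)}$ for every $\phi\in\Phi$,
$s\le d(\phi)$ and $\bx\in\Gamma_s$, such that
\begin{description}
\item[(E0)] $\by_s=\bx$ for every $\by\in E_\phi(\bx)$;
\item[(E1)] $E_\phi(\bx)=\{\bx\}$ if $s=d(\phi)$;
\item[(E2)] if $s<t\le d(\phi)$, then $\by\in E_\phi(\bx)$ if and only if
$\by_t\in E_{\phi^{\downarrow t}}(\bx)$ and $\by\in E_\phi(\by_t)$.
\end{description}
The \emph{solutions} of $\phi$ are the elements of $c_\phi=E_\phi(\diamond)$.
\end{defn}

Conditions (C) and (E0) spell out the words ``restriction'' and ``extension''.
They are not listed in \cite{RC}, but (C) is used in the proofs there, and
without (E0) the algorithm need not produce a merger at all.\footnote{For
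tuples of values of variables, put $E_\phi(\bx)=\Gamma_{d(\phi)}$ whenever
$s<d(\phi)$. All the other hypotheses hold, yet a node is free to contradict
its parent.}

\begin{defn}[Piecewise extensibility]
The family is \emph{piecewise extensible} if, for all valuations
$\phi_1,\phi_2$ with domains $u,v$, all $t$ with
$u\wedge v\le t\le u\vee v$, and all $\bx\in\Gamma_t$ and
$\bz\in\Gamma_{u\vee v}$,
\begin{equation}\label{eq:PE}
\bz_u\in E_{\phi_1}(\bx_{t\wedge u})\ \text{ and }\
\bz_v\in E_{\phi_2}(\bx_{t\wedge v})
\quad\Longrightarrow\quad
\bz\in E_{\phi_1\times\phi_2}(\bx).\tag{PE}
\end{equation}
\end{defn}

\subsection{The \CE{} algorithm and the original statement}

Once \Collect{} has finished, the \Extend{} phase selects
\[
\eta_1\in E_{\psi'_1}(\diamond),\qquad
\eta_i\in E_{\psi'_i}\bigl((\eta_{p(i)})_{s_i}\bigr)\quad(i=2,\dots,m).
\]
We call any such sequence $\eta_1,\dots,\eta_m$ a \emph{run}. By
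\eqref{eq:dom}, a merger of the run is a $\bz\in\Gamma_{d(\phi)}$ with
$\bz_{d_i}=\eta_i$ for all $i$. In these terms the main theorem of \cite{RC}
reads as follows.

\begin{claim}
Suppose the configuration system is merge-friendly and the extension sets are
piecewise extensible. Then every run on a covering join tree for $\phi$ has a
merger that is a solution of $\phi$.
\end{claim}

\begin{counter}\label{cnt}
The original statement fails over a modular lattice with six elements, even
when all extension sets are nonempty.
\end{counter}

\begin{proof}
\emph{Valuations.} Let $w,\alpha,\beta$ be the coordinates on
$\mathbb{F}_2^3$. Let $D$ consist of the following spaces of linear forms,
ordered by inclusion:
\[
\bot=0,\quad\langle w\rangle,\quad
a_1=\langle w,\alpha\rangle,\quad a_2=\langle w,\beta\rangle,\quad
a_3=\langle w,\alpha+\beta\rangle,\quad\langle w,\alpha,\beta\rangle.
\]
Write $K_s$ for the common kernel of the forms in $s$. A valuation with domain
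$s$ is a function $f:\mathbb{F}_2^3\to\mathbb{R}$, labeled by $s$ and
invariant under translation by $K_s$. Combination adds the functions and joins
the labels, and $f^{\downarrow t}(\omega)=\max_{k\in K_t}f(\omega+k)$.

Only A5 needs checking. Let $f,g$ have domains $u,v$, and let
$u\le t\le u\vee v$. On a coset of $K_t$, the function $f$ is constant, and
$g$ has the same maximum as on the enclosing coset of
$K_t+K_v=K_{t\wedge v}$. So the two functions in A5 agree. Their labels agree
because $u\vee(t\wedge v)=t$, by the modular law for subspaces.

\emph{Configurations.} For $s\ne\bot$, let $\Gamma_s$ be a copy of $\{0,1\}$,
recording the value of $w$. Restrictions between these sets preserve the
value. Two domains other than $\bot$ never meet in $\bot$, so the system is
merge-friendly.

Let $d(f)\neq\bot$. For $\bx\ne\diamond$, let $E_f(\bx)$ contain just the
configuration with the value of $\bx$. Let $E_f(\diamond)$ contain the values
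that $w$ takes at the maximizers of $f$. For $d(f)=\bot$, put
$E_f(\diamond)=\{\diamond\}$. Then (E0) and (E1) are clear. Condition (E2)
holds because projecting to $t\ne\bot$ preserves the maximum for each value of
$w$.

In \eqref{eq:PE}, if $t\ne\bot$, then $t\wedge u$ or $t\wedge v$ differs from
$\bot$, so the premise gives $\bz$ the value of $\bx$. If $t=\bot$, then one
factor has domain $\bot$. It is constant and does not affect the maximizers.
Thus \eqref{eq:PE} holds.

\emph{The tree.} Take a root $1$ with children $2$ and $3$, and
$\lambda(i)=a_i$. Any two labels meet in $\langle w\rangle$, so this is a join
tree. Let $\psi_i$ have domain $a_i$ and vanish where $w=0$. Where $w=1$, let
\[
\psi_1=2[\alpha=1]-5,\qquad\psi_2=2[\beta=1],\qquad\psi_3=2[\alpha+\beta=1],
\]
with brackets denoting indicator functions. Both messages equal $0$ at $w=0$
and $2$ at $w=1$. So the maximum of $\psi'_1$ is $0$ at $w=0$ and $1$ at
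$w=1$, and the only run selects $w=1$ at every node. But at most two of the
three brackets can equal $1$ together. Hence $\phi\le-1$ where $w=1$, and the
only solution of $\phi$ is $w=0$.
\end{proof}

In this example $\psi'_1\ne\phi^{\downarrow\lambda(1)}$. So the \Collect{}
theorem, on which the proof in \cite{RC} relies, does not carry over from sets
of variables to join trees over arbitrary lattices.

\section{Generic solutions, one leaf at a time}

We now state the theorem in a correct form and prove it. After that we examine
how much the added hypothesis excludes.

\subsection{Correctness of the \CE{} algorithm}

A covering tree satisfies the \emph{hypertree condition} if
\begin{equation}\label{eq:H}
\lambda(i)\wedge\bigvee_{j<i}\lambda(j)\le\lambda(p(i))
\qquad\text{for all }i>1.\tag{H}
\end{equation}
This is the sequential form of the running intersection property
\cite{BFMY,SS}. If $D$ is distributive, every covering join tree satisfies it.
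Indeed, the left side is then
$\bigvee_{j<i}\bigl(\lambda(i)\wedge\lambda(j)\bigr)$, and the path from $i$
to any $j<i$ passes through $p(i)$.

\begin{thm}\label{thm:main}
Let $\langle\Phi,D\rangle$ be a valuation algebra with a merge-friendly
configuration system and a piecewise extensible family of configuration
extension sets. Take a covering tree for $\phi$ that satisfies \eqref{eq:H};
if $D$ is distributive, this can be any covering join tree. Then every run of
\CE{} has a merger, and each of its mergers is a solution of $\phi$.
\end{thm}

\begin{proof}
We use induction on $m$. For $m=1$, the only merger is
$\eta_1\in E_\phi(\diamond)=c_\phi$.

Let $m>1$. Node $m$ is a leaf, so $\psi'_m=\psi_m$. Put
$\rho=\psi_1\times\dots\times\psi_{m-1}$ and $t=d(\rho)\vee s_m$. Since
$t\le\bigvee_{j<m}\lambda(j)$, condition \eqref{eq:H} gives
$s_m\le t\wedge d_m\le\lambda(p(m))\wedge d_m=s_m$. Therefore, using A5,
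\[
t\wedge d_m=s_m\qquad\text{and}\qquad
\phi^{\downarrow t}=(\rho\times\psi_m)^{\downarrow t}=\rho\times\mu_m.
\]
Delete node $m$ and multiply $\psi_{p(m)}$ by $\mu_m$. The result is a
covering tree for $\phi^{\downarrow t}$ that satisfies \eqref{eq:H} and has
the same $\psi'_1,\dots,\psi'_{m-1}$. So $\eta_1,\dots,\eta_{m-1}$ is a run on
it. By induction this shorter run has a merger, and each of its mergers
$\bx\in\Gamma_t$ satisfies
\begin{equation}\label{eq:step}
\bx\in E_{\phi^{\downarrow t}}(\diamond)
\qquad\text{and}\qquad
\eta_m\in E_{\psi_m}(\bx_{t\wedge d_m}).
\end{equation}
The second relation is the rule that selected $\eta_m$, because
$\bx_{s_m}=(\eta_{p(m)})_{s_m}$.

\emph{A merger exists.} Take such an $\bx$. By \eqref{eq:step} and (E0), $\bx$
and $\eta_m$ agree on $t\wedge d_m$. By merge-friendliness they have a merger,
and it is a merger of the whole run.

\emph{Every merger $\bz$ is a solution.} The configuration $\bx=\bz_t$ is a
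merger of the shorter run, so \eqref{eq:step} holds for it. Thus
$\bz_{d_m}=\eta_m\in E_{\psi_m}(\bx_{t\wedge d_m})$. Also
$\bz_{d(\rho)}\in E_\rho(\bx_{t\wedge d(\rho)})$ by (E1), as $d(\rho)\le t$.
Now \eqref{eq:PE} gives $\bz\in E_\phi(\bx)$. If $t=\bot$, this says that
$\bz\in c_\phi$. Otherwise (E2) and the first relation in \eqref{eq:step} give
$\bz\in E_\phi(\diamond)=c_\phi$.
\end{proof}

The saving comes from cutting at a leaf. A cut at the root creates one factor
for each subtree, which calls for versions of \eqref{eq:PE} with many factors
and for a description of what \Collect{} computes on a subtree. A cut at a
leaf creates two factors: $\psi_m$, which \Collect{} has not altered, and
$\rho$, whose configuration is already fixed by $\bx$. Axioms A4 and A6 are
never used.

\paragraph{Obtaining all solutions.}
In \cite{RC}, a family is called \emph{fully piecewise extensible} if
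\eqref{eq:PE} is an equivalence. Under this further hypothesis in
Theorem~\ref{thm:main}, every $\bz\in c_\phi$ is a merger of some run. This is
clear for $m=1$. For $m>1$, take $t$ as above. Then
$\bz_t\in c_{\phi^{\downarrow t}}$ and $\bz\in E_\phi(\bz_t)$, by (E2) or, if
$t=\bot$, by (E1). By induction $\bz_t$ is a merger of a run on the smaller
tree. The converse of \eqref{eq:PE} gives
$\bz_{d_m}\in E_{\psi_m}(\bz_{s_m})$, so $\eta_m=\bz_{d_m}$ completes that
run.

\subsection{When distributivity is automatic}

In Counterexample~\ref{cnt}, enlarging a domain need not refine its
configurations. When extension sets are nonempty, every counterexample has
this degeneracy.

\begin{prop}\label{prop:dist}
Suppose that all extension sets are nonempty and that no restriction map
$\Gamma_t\to\Gamma_s$ with $s<t$ is injective. Then the original statement
holds, with no assumption on the lattice $D$.
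\end{prop}

\begin{proof}
Replacing each $\lambda(i)$ by $\lambda(i)\wedge d(\phi)$ gives a covering
join tree with the same runs. So Theorem~\ref{thm:main} applies once we show
that the domains below $d(\phi)$ form a distributive lattice.

A lattice that is not distributive contains the diamond $M_3$ or the pentagon
$N_5$ as a sublattice \cite[Chapter~4]{DP}. Either one contains elements
$u,v,t$ with $u\wedge v\le t\le u\vee v$ and
$s:=(t\wedge u)\vee(t\wedge v)<t$. Choose distinct $\bx,\bx'\in\Gamma_t$ with
$\bx_s=\bx'_s$. Choose an element of
$E_{\phi^{\downarrow u}}(\bx_{t\wedge u})$ and an element of
$E_{\phi^{\downarrow v}}(\bx_{t\wedge v})$. By (E0) both restrict to
$\bx_{u\wedge v}$, so they have a merger $\bz$. The premise of \eqref{eq:PE}
then holds for $\bx$ and for $\bx'$. By (E0) again, $\bx=\bz_t=\bx'$, a
contradiction.
\end{proof}

\section{Conclusions}

For merge-friendly configuration systems and piecewise extensible extension
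sets, the correctness of \CE{} follows from one induction, whose step applies
each of the two hypotheses once. The only property needed of the covering tree
is \eqref{eq:H}. Every join tree over a distributive lattice has it, and over
general lattices it cannot be replaced by the pairwise join tree condition.

\end{document}
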